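# Online Fair Division with $k$ Known Additive Types: Ex-Post ½-MMS for All but $O(\log k)$ Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $m$ indivisible items to $n$ agents who arrive one at a time. Each agent has one of $k\ge 2$ known additive valuations, chosen by a fully informed adversary. The fraction of the maximin share (MMS) that can be guaranteed to the worst-off agent in this model is $\Theta(1/\sqrt k)$. We ask what can be guaranteed to the second worst-off agent, the third, and so on. The answer changes abruptly at one half.

- **Up to one half.** A single deterministic algorithm gives the $\ell$-th worst-off agent an $\Omega(\ell^{-5}k^{-1/(\ell+1)})$ fraction of her MMS for every $\ell$, and gives all but $O(\log k)$ agents at least half of their MMS. The exponent $1/(\ell+1)$ is optimal for every fixed $\ell$, and the order $\log k$ is optimal.
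- **Beyond one half.** The adversary can hold $\Omega(\sqrt k)$ agents to at most half of their MMS, even with binary valuations. On the other hand, all but $O(k^2/\varepsilon^4)$ agents can receive $(1-\varepsilon)$-MMS. With binary valuations, all but $O(\sqrt{k\log (km)}\,\log k)$ agents can receive their full MMS.

All guarantees hold on every arrival sequence. We do not bound running times.

## 1 Introduction

A relief centre with a fixed stock may know which kinds of requests it can receive without knowing how many of each kind will come. Kulkarni, Mehta and Shahkar [KMS25] formalized this situation as the OnlineKTypeFD problem. The items, the number $n$ of agents and $k$ possible valuations are known in advance. Each agent reveals her type on arrival and must be given an irrevocable bundle at once. Fairness is measured against the maximin share [Bud11].

For adversarial arrivals, they gave a $\frac1k$-MMS-competitive algorithm and proved that no algorithm does better than $O(1/\sqrt k)$. Zhou [Zho26] showed that the optimal ratio is $(1+o(1))/\sqrt k$. The obstruction is already visible with two agents.

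**Example 1.1** ([KMS25, Zho26]). There are $2\mu$ items. One type values every item at 1, so its MMS is $\mu$. For each pair of items, another type values just those two at 1. Thus $k\approx 2\mu^2$. An agent of the first type arrives. If she receives two or more items, the adversary sends a type whose pair is gone. Someone therefore gets at most a fraction $1/\mu\approx\sqrt{2/k}$ of her MMS.

This argument, like its $n$-agent version, forces a poor outcome on one agent. The competitive ratio does not tell us whether this is an isolated loss or whether a large population must share it.

> **Q.** Under adversarial arrivals, how many agents must be treated poorly? What fraction of her MMS can be guaranteed to the $\ell$-th worst-off agent?

**Our Contributions.** Let $\rho_1\le\dots\le\rho_n$ be the fractions of their MMS values that the agents receive. We give one algorithm that simultaneously achieves
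$$\rho_1=\Omega(k^{-1/2}),\qquad \rho_2=\Omega(k^{-1/3}),\qquad \rho_3=\Omega(k^{-1/4}),\qquad\dots$$
Each of these orders is optimal, even among algorithms designed for that rank alone. The same algorithm reaches $\frac12$ at rank $O(\log k)$.

Asking for any more than $\frac12$ increases the number of exceptions exponentially. The table shows how many agents the best algorithm leaves below a target in the worst case.

| Target | Valuations | Agents below the target |
|---|---|---|
| $\alpha$-MMS, fixed $0<\alpha\le\frac12$ | additive | $\Theta(\log k)$ |
| $\alpha$-MMS, fixed $\frac12<\alpha<1$ | additive | $\Omega(\sqrt k)$ and $O(k^2)$ |
| $\alpha$-MMS, $\frac12<\alpha\le1$ | binary | $\Omega(\sqrt k)$ and $O(\sqrt{k\log(km)}\log k)$ |

For binary instances with polynomially many items in $k$, the last row is tight up to logarithmic factors. For general additive valuations, we do not close the gap in the second row.

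Section 2 fixes notation, and Section 3 states the theorems and explains the ideas. Sections 4 and 5 contain the proofs.

**Other Related Work.**

*Online MMS with agent arrivals.* The guarantees of [KMS25, Zho26] concern $\rho_1$. The almost-$\frac12$ guarantee of [KMS25] holds for all agents with high probability, but needs independent arrivals, large $n$, and a lower bound on every type's probability.

The closest result on other ranks is due to Chawla, Huang, Kulkarni, Mehta and Shahkar [CHK+26]. Their randomized algorithm needs no list of types and handles submodular valuations. Against an oblivious adversary, it gives a constant fraction of the MMS to all but $O(\log n)$ agents with high probability. With known additive types, we obtain a bound independent of $n$ that holds with certainty against a fully informed adversary. We also identify $\frac12$ as the largest fraction for which $O(\log k)$ exceptions suffice.

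*Offline MMS for most agents.* Hosseini and Searns [HS21] studied guarantees that exclude some agents and related them to 1-out-of-$d$ shares. Improving on Ezra and Garbuz [EG26], Feige and Grinberg [FG26a] gave the full MMS to all but $O(\log^2 n)$ agents. They also showed that $(1-\varepsilon)$-MMS allocations exist for large $n$ [FG26b]. The threshold at $\frac12$ is therefore caused by online arrival.

*Techniques.* We borrow the alternation between single items and sampled bundles, analysed by exponential moments, from [CHK+26]. Trimmed deficits and the resubmission argument of Lemma 2.3 appear in [Zho26]. Exponential potentials [Spe77], Hadamard lower bounds (see [Spe85]) and rounding along linear dependencies [BG81] are classical in discrepancy theory. Describing bundles by counts of rounded values is also standard (see [FG26a]).

## 2 Notation and Preliminaries

### 2.1 Problem Setting

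**Definition 2.1** (OnlineKTypeFD [KMS25]). An instance is $([n],M,\{v_i\}_{i\in[k]})$, where $M$ is a set of $m$ items and each $v_i$ is a nonnegative additive valuation. The algorithm knows the instance. In each of $n$ rounds, an adversary who has seen all earlier allocations names a type, and the algorithm gives an agent of that type a set of unallocated items. The instance is *binary* if all item values are 0 or 1.

We assume $k\ge2$ and consider deterministic algorithms. An algorithm *guarantees* a property if it holds on every arrival sequence. The adversary *forces* a property if, for every algorithm, it holds on some sequence.

### 2.2 Fairness Notion: The MMS Profile

The value $\mathsf{MMS}_i$ is the maximum of $\min_j v_i(P_j)$ over partitions $(P_1,\dots,P_n)$ of $M$.

**Definition 2.2** (MMS profile). The *ratio* of a type-$i$ agent with bundle $B$ is $\min\{1,v_i(B)/\mathsf{MMS}_i\}$, or 1 if $\mathsf{MMS}_i=0$. The *profile* $\rho_1\le\dots\le\rho_n$ lists the ratios in order.

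Agents with zero MMS can be treated as agents of any other type, so we assume all MMS values are positive.

For our algorithms on general additive valuations, we *normalize* as in [KMS25]. Fix an MMS partition for each type and divide each item's value by the value of its part. Every part now has value 1, and a bundle of normalized value $\alpha$ is worth at least $\alpha\,\mathsf{MMS}_i$ originally. An item is *high-valued* for a type if its normalized value is at least $\frac12$.

The exceptional agents can always be moved to the end of the sequence.

**Lemma 2.3.** If some algorithm guarantees $\rho_{s+1}\ge\alpha$ on an instance, then some algorithm guarantees ratio at least $\alpha$ to each of the first $n-s$ agents.

*Proof.* Simulate the given algorithm. When a real agent arrives, submit her type repeatedly until the simulation returns a bundle of ratio at least $\alpha$, and give her that bundle. At most $s$ of the $n$ available submissions fail, so the first $n-s$ real agents are served. ∎

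Applying the lemma with $n+s$ in place of $n$ turns our results into ordinal guarantees. For example, Theorem 3.1 gives *every* agent half of her 1-out-of-$(n+O(\log k))$ maximin share.

We use the following result only in Section 5.3.

**Lemma 2.4** (Steinitz ordering). Any $m$ vectors in $[-1,1]^k$ with sum zero can be ordered so that every prefix sum has $\ell_\infty$ norm at most $D$. One may take $D=k$ [GS80] or $D=O(\sqrt{k\log(km)})$ [Ban12].

## 3 Technical Overview

### 3.1 Up to Half of the MMS

**Theorem 3.1.** There are absolute constants $c,C>0$ such that, on every instance with $k\ge2$ additive types, Algorithm 1 guarantees both of the following:

1. $\rho_\ell\ge c\,\ell^{-5}k^{-1/(\ell+1)}$ for every $\ell\in[n]$.
2. At most $C\ln k$ agents have ratio below $\frac12$.

**Algorithm and Analysis Idea.** For each type, we compare the remaining supply with the number of remaining agents. Giving away one item never worsens this comparison. Giving away a small random bundle usually improves it, because an agent leaves while most types lose little. Every poorly treated agent thus creates slack for later ones.

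We keep one exponential potential for each rank. At the threshold for rank $\ell$, each poorly treated agent divides the potential by about $k^{1/(\ell+1)}$. After $\ell-1$ such agents, the threshold can be met for everyone who follows.

Reaching exactly $\frac12$ takes another idea. Ordinary bag-filling with target $\frac12$ can spend almost a whole share on each agent, leaving no margin for sampling errors. We use the MMS partition to construct two additive measures of supply for each type. In the absence of high-valued items, they certify $\frac98$ bundles per unit of supply, up to an additive constant. This surplus absorbs the errors for arbitrarily many rounds.

**Theorem 3.2.** For $k\ge2$, each of the following holds on some binary instances with at most $k$ types and arbitrarily large $n$.

1. For any given $\ell\ge1$, the adversary forces $\rho_\ell\le 8\ell\,k^{-1/(\ell+1)}$.
2. For any given $\alpha\in(0,1]$, the adversary forces at least $\left\lfloor\frac{\ln(k-1)}{2\ln(2e/\alpha)}\right\rfloor$ agents to have ratio below $\alpha$.

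### 3.2 Beyond Half of the MMS

Above $\frac12$ the surplus disappears. An agent who likes $2n$ items equally needs two of them, which is her whole share. The algorithm must then remove items evenly from the supplies of all other types, and discrepancy limits how well it can do so.

**Theorem 3.3.** For $k\ge7$, there are binary instances with at most $k$ types and $m=2n$ on which the adversary forces at least $\sqrt k/8$ agents to have ratio at most $\frac12$. One can take $n\le k$, or $n$ arbitrarily large.

For any fixed target below 1, the number of exceptions is still bounded independently of $n$ and $m$.

**Theorem 3.4.** For every $\varepsilon\in(0,1)$ and every instance with $k$ additive types, Algorithm 2 guarantees $(1-\varepsilon)$-MMS to all but the last $O(k^2/\varepsilon^4)$ agents.

**Theorem 3.5.** On every binary instance with $k\ge2$ types, Algorithm 3 guarantees the full MMS to all but the last $O\big(\min\{k,\sqrt{k\log(km)}\}\log k\big)$ agents.

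These two theorems promise nothing to the exceptional agents.

**Algorithm and Analysis Idea.** Algorithm 2 uses a fractional version of the tentative allocations of [KMS25]. Each type has an account, refilled from a pool that stays exactly proportional for all types. Rounding keeps few items fractional, and errors never accumulate. Algorithm 3 puts the items in a Steinitz order and lets each agent take the earliest items she likes.

## 4 Guarantees up to Half of the MMS

In Sections 4.1–4.3, valuations are normalized. We write $R$ for the set of unallocated items and $u$ for the number of agents not yet served, including the current one.

### 4.1 Technical Lemmas

A *weight* is an additive function $W$ with $0\le W(g)\le1$ for every item $g$. A *gauge* is a weight with $W(M)\ge n$. Each $v_i$ is a gauge.

**Lemma 4.1.** For each type $i$ there are gauges $W_i^1,W_i^2$ with the following property. Every set $Q$ with no high-valued item for $i$ contains at least
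$$\tfrac98\min\{W_i^1(Q),W_i^2(Q)\}-2$$
disjoint bundles, each worth at least $\frac12$ to $i$.

*Proof.* Write $v=v_i$. An item is *medium* if its value lies in $[\frac14,\frac12)$ and *small* if its value is below $\frac14$. A part of the MMS partition is *high* if it contains a high-valued item. Any other part is *paired* if it has exactly two medium items, and *plain* otherwise.

For a paired part $P$, let $\sigma(P)$ be the total value of its small items. It equals the sum of $\frac12-v(g)$ over the two medium items, so it is positive. If paired parts exist, let $\tau>0$ be a median of these numbers. Then at least half of the paired parts have $\sigma(P)\le\tau$, and at least half have $\sigma(P)\ge\tau$. A medium item in a paired part is *good* if its value is at least $\frac12-\tau$.

Define additive functions $c_1,c_2$ as follows, and put $W_i^j=\frac89c_j$.

| Item $g$ | $c_1(g)$ | $c_2(g)$ |
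|---|---|---|
| high-valued | $9/8$ | $9/8$ |
| other item in a high part | $0$ | $0$ |
| medium, in a plain part | $1/2$ | $1/2$ |
| small, in a plain part | $4v(g)/3$ | $4v(g)/3$ |
| good medium, in a paired part | $1/2$ | $1$ |
| other medium, in a paired part | $1/2$ | $1/2$ |
| small, in a paired part | $\min\{v(g),\tau\}/(4\tau)$ | $0$ |

Both $W_i^j$ are weights. To see that they are gauges, we check that each $c_j$ averages at least $\frac98$ per part.

- This is clear for high parts.
- A plain part with zero, one, or at least three medium items contributes at least $\frac43$, $\frac12+\frac23$, or $\frac32$, respectively.
- A paired part contributes at least 1. It contributes at least $\frac54$ to $c_1$ if $\sigma(P)\ge\tau$. It contributes 2 to $c_2$ if $\sigma(P)\le\tau$, since both its medium items are then good. Each condition holds for at least half of the paired parts.

We now form bundles from $Q$. Suppose its items from plain parts consist of $a$ medium items and small items of total value $V$. Pairing the medium items gives at least $\frac a2-\frac12$ bundles. Fill bags with the small items, closing each when it reaches $\frac12$. Each closed bag is worth less than $\frac34$ and the remainder less than $\frac12$, so we get at least $\frac43V-\frac23$ more bundles.

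From paired parts, suppose $Q$ has $x$ good medium items, $y$ other medium items, and small items whose truncated values $\min\{v(g),\tau\}$ sum to $Z$. Bag-filling with truncated values produces $w\ge\frac Z{2\tau}-\frac12$ packets, each worth at least $\tau$. Match $\min\{x,w\}$ good items with packets and pair up the remaining medium items. The number of bundles formed is at least
$$\frac{x+y+\min\{x,w\}-1}{2}\ \ge\ \min\Big\{\frac{x+y}2+\frac Z{4\tau},\ x+\frac y2\Big\}-\frac34 .$$
The three counts sum to at least $\min\{c_1(Q),c_2(Q)\}-2$. ∎

A *$p$-sample* of a set includes each of its items independently with probability $p$.

**Lemma 4.2.** Suppose that, with probability at least $\pi>0$, a $p$-sample of $S\subseteq R$ contains $q$ disjoint bundles each worth at least $\alpha$ to type $i$. Then there is a random bundle $B\subseteq S$, always worth at least $\alpha$ to $i$, such that for every weight $W$ and every $z>1$,
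$$\mathbb E\,z^{W(B)}\le1+\frac{e^{p(z-1)W(R)}-1}{\pi q}.$$

*Proof.* Condition the sample $Q$ on containing such bundles $B_1,\dots,B_q$, and choose one uniformly. The function $x\mapsto z^x-1$ is superadditive on $[0,\infty)$, so $\sum_j(z^{W(B_j)}-1)\le z^{W(Q)}-1$. Hence
$$\mathbb E[z^{W(B)}-1]\le\frac{\mathbb E[z^{W(Q)}-1]}{\pi q},$$
where the expectation on the right is unconditioned. By independence and the inequality $z^x-1\le(z-1)x$ on $[0,1]$, we have $\mathbb E\,z^{W(Q)}\le e^{p(z-1)W(R)}$. ∎

Let $\mathcal W$ be the list of the $K=3k$ gauges $v_i,W_i^1,W_i^2$. The *deficit* of a gauge is $\operatorname{def}(W)=u-W(R)$. All deficits are initially at most 0. Serving an agent with a single item never increases a deficit. For $z>1$ and $b\ge0$, define
$$\Phi(z,b)=\sum_{W\in\mathcal W}z^{\max\{\operatorname{def}(W),-b\}}.$$
A prime denotes the value after the current agent is served.

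**Lemma 4.3.** Suppose the current agent receives a random bundle $B\subseteq R$ such that $\mathbb E\,z^{W(B)}\le\gamma$ for every weight $W$ with $W(R)\le u+b$. Then
$$\mathbb E\,\Phi'(z,b)\le Kz^{-b}+\frac\gamma z\,\Phi(z,b).$$

*Proof.* Fix $W\in\mathcal W$ and put $\delta=\max\{\operatorname{def}(W),-b\}$, so that $u-\delta=\min\{W(R),u+b\}$. Scale $W$ down to a weight $\widetilde W$ with $\widetilde W(R)=u-\delta$. The new deficit of $W$ is at most
$$u-1-\widetilde W(R\setminus B)=\delta-1+\widetilde W(B).$$
Its new term in the potential is therefore at most $z^{-b}+z^{\delta-1}z^{\widetilde W(B)}$. Take expectations and sum. ∎

### 4.2 Overview of Algorithm

The algorithm has two stages. The first builds slack while protecting every rank. The second gives each agent $\frac12$. We have not optimized the constants.

*Parameters for the target $\frac12$.* Put $\Lambda=10^6$, $\zeta=1/(20\Lambda)$ and $z_*=1+\zeta$. Define the absolute constant $\kappa>0$ by $1-3\kappa=(1+0.98\zeta)/z_*$. Let
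$$h=50\log_{z_*}(K/\kappa),\qquad \Phi_*=\Phi(z_*,h),\qquad F=Kz_*^{-h}/\kappa=z_*^{-0.98h}.$$
Let $T_N=\max\{F,K(1-\kappa)^N\}$, and let $\bar N$ be the least integer $N\ge0$ with $T_N=F$. Then $h\ge\Lambda$, and both $h$ and $\bar N$ are $O(\log k)$. An arrival is *early* if $u\ge50h$.

*Parameters for rank $\ell$.* Put
$$G_\ell=eK^{1/(\ell+1)},\qquad z_\ell=\frac{6(\ell+1)^2G_\ell}{\kappa},\qquad \Phi_\ell=\Phi(z_\ell,\ell),$$
$$\alpha_\ell=\frac1{40(\ell+1)^3z_\ell}=\frac{\kappa\,K^{-1/(\ell+1)}}{240e\,(\ell+1)^5}.$$
Let $L$ maximize $\alpha_\ell$ over the positive integers. The function $-(\ln K)/x-5\ln x$ is unimodal, so $\alpha_1\le\dots\le\alpha_L<\frac12$. Since $K^{-1/x}\le x/\ln K$, we also have $\alpha_L\le1/\ln K$.

The algorithm keeps counters $N_1,\dots,N_L,N_*$, all initially zero. Its *level* $\lambda$ is the largest $\ell\in[L]$ with $N_\ell\ge\ell-1$. The level starts at 1 and never decreases. The first stage ends if $N_*$ reaches $\bar N$.

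> **Invariant 1.** After each application of step 1 or step 4 in the first stage:
>
> (I1) $\operatorname{def}(W)\le1-\alpha_L$ for every $W\in\mathcal W$.
>
> (I2) $\Phi_\ell\le K\,G_\ell^{-\min\{N_\ell,\ell\}}$ for $\lambda\le\ell\le L$.
>
> (I3) If all arrivals so far were early, then $\Phi_*\le T_{N_*}$.

**Algorithm 1.** When an agent of type $i$ arrives, apply the first applicable step. Resolve all choices by a fixed order.

1. If $R$ contains a high-valued item for $i$, give her one such item.
2. In the second stage, give her a bundle worth at least $\frac12$ that keeps $\Phi_*\le F$.
3. If $u=1$, give her $R$.
4. Otherwise, let $R_\ell=\{g\in R:v_i(g)<\alpha_\ell\}$. Let $j$ be the least index in $\{\lambda,\dots,L\}$ with
$$v_i(R_j)\ge\frac{j}{10(j+1)}\,v_i(R),$$
and put $j=L+1$ if there is none. Define a random bundle $B$:
   - (a) If $j=\lambda$, take a $p$-sample of $R_\lambda$ with $p=4\alpha_\lambda/v_i(R_\lambda)$, conditioned on being worth at least $\alpha_\lambda$.
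   - (b) If $\lambda<j\le L$, take one uniformly random item of $R_j\setminus R_{j-1}$.
   - (c) If $j=L+1$, take one uniformly random item of $R\setminus R_L$.

   Increment $N_\ell$ for $j\le\ell\le L$, and increment $N_*$ if the arrival is early. Give her an outcome of $B$ for which Invariant 1 holds with the updated counters.

The distributions serve only to show that a suitable bundle exists. The algorithm itself is deterministic.

### 4.3 Analysis

**Lemma 4.4.** The first stage is well defined and maintains Invariant 1.

*Proof.* The three inequalities hold initially, and step 1 preserves them. Consider step 4. Here $u\ge2$, so (I1) gives $v_i(R)\ge u-1\ge u/2$.

*Moment bounds.* In case (a), $v_i(R_\lambda)\ge u/40$, so $p\le160\alpha_\lambda/u<1$. The value of the unconditioned sample has mean $4\alpha_\lambda$ and variance at most $4\alpha_\lambda^2$. By Chebyshev's inequality, it is below $\alpha_\lambda$ with probability at most $\frac49$. Thus $B$ is the bundle of Lemma 4.2 with $q=1$, $B_1=Q$ and $\pi=\frac12$.

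In cases (b) and (c), let $p$ be the probability of each candidate item. Then
$$\mathbb E\,z^{W(B)}\le1+p(z-1)W(R).\tag{1}$$
In case (b), minimality of $j$ gives $v_i(R_j\setminus R_{j-1})\ge v_i(R)/(10j(j+1))$. Each of these items is worth less than $\alpha_j$, so $p\le20j(j+1)\alpha_j/u$.

In both (a) and (b), we therefore have $pu\le40(j+1)^2\alpha_j$. Using $e^x-1\le2x$ on $[0,1]$, we also have
$$\mathbb E\,z^{W(B)}\le1+4p(z-1)W(R)\quad\text{whenever }p(z-1)W(R)\le1.\tag{2}$$

*Condition (I2).* If $\lambda\le\ell<j$, then $B$ is a single item and $N_\ell$ is unchanged, so the bound for $\ell$ persists.

Now let $j\le\ell\le L$. For a weight with $W(R)\le u+\ell\le(\ell+1)u$,
$$pz_\ell W(R)\le40(\ell+1)^3\alpha_\ell z_\ell=1.$$
By (2), Lemma 4.3 applies with $\gamma=5$. Let $t=\min\{N_\ell+1,\ell\}$, computed before the increment. The current potential is at most $KG_\ell^{-(t-1)}$, and we need the new one to be at most $KG_\ell^{-t}$. Since $t\le\ell$ and $z_\ell\ge G_\ell\ge1$,
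$$\mathbb E\,\Phi_\ell'\le Kz_\ell^{-\ell}+\frac{5K}{z_\ell}G_\ell^{-(t-1)}\le\frac{6G_\ell}{z_\ell}KG_\ell^{-t}=\frac{\kappa}{(\ell+1)^2}KG_\ell^{-t}.$$
By Markov's inequality and a union bound, (I2) fails with probability at most $\sum_{\ell\ge1}\kappa/(\ell+1)^2<\kappa$.

*Condition (I3).* Suppose the arrival is early, and let $W(R)\le u+h\le1.02u$. In cases (a) and (b), $pu\le1/z_j\le0.1$. In case (c), the set $R\setminus R_L$ is worth at least $0.9(u-1)$ and has no high-valued item. Hence $p\le1/(1.8(u-1))$ and $pW(R)\le0.6$.

By (1) and (2), $\mathbb E\,z_*^{W(B)}\le1+0.98\zeta$ in all cases. Writing $N$ for the old value of $N_*$, Lemma 4.3 gives
$$\mathbb E\,\Phi_*'\le\kappa F+(1-3\kappa)T_N\le(1-2\kappa)T_N\le(1-\kappa)T_{N+1}.$$
So (I3) fails with probability at most $1-\kappa$. The two failure probabilities sum to less than 1, and some outcome satisfies both (I2), for every $\ell$ from the old level up to $L$, and (I3).

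*Condition (I1).* This persists in cases (b) and (c), where one item is removed. In case (a), let $\lambda$ be the old level. Its counter is at least $\lambda$ after the increment. For the chosen outcome, every $W\in\mathcal W$ therefore satisfies
$$z_\lambda^{\operatorname{def}'(W)}\le KG_\lambda^{-\lambda}\le e^{-1}K^{1/(\lambda+1)}\le K^{(1-\alpha_L)/(\lambda+1)}\le z_\lambda^{1-\alpha_L},$$
where we used $K^{\alpha_L}\le e$. This proves (I1). ∎

**Lemma 4.5.** Every agent in the second stage receives value at least $\frac12$.

*Proof.* The stage begins just after an early arrival, so $\Phi_*\le F$ by (I3). Step 1 preserves this bound. In step 2, it implies that every deficit is at most $-0.98h$. Hence $W(R)\ge0.98(u+h)$ for all $W\in\mathcal W$.

Let $Q$ be a $p$-sample of $R$ with $p=\Lambda/(u+h)\le1$. For $W\in\{W_i^1,W_i^2\}$, the variable $W(Q)$ has mean at least $0.98\Lambda$ and variance at most its mean. By Chebyshev's inequality, it falls below $\frac{48}{49}$ of its mean with probability at most $49^2/(0.98\Lambda)<0.0025$.

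So with probability at least $0.995$, both gauges give $Q$ weight at least $0.96\Lambda$. By Lemma 4.1, $Q$ then contains $1.07\Lambda$ disjoint bundles worth at least $\frac12$. Lemma 4.2 provides a random such bundle $B$ with
$$\mathbb E\,z_*^{W(B)}\le1+\frac{e^{1/20}-1}{1.06\Lambda}\le1+0.98\zeta$$
for every weight with $W(R)\le u+h$. By Lemma 4.3, $\mathbb E\,\Phi_*'\le\kappa F+(1-3\kappa)F\le F$. The bundle required in step 2 therefore exists. ∎

*Proof of Theorem 3.1.* Steps 1 and 2 give value at least $\frac12$. Step 3 gives at least $\alpha_L$, by (I1).

Fix $\ell\le L$ and consider an agent who receives less than $\alpha_\ell$. She is served in step 4, where she gets at least $\alpha_\lambda$ in case (a) and at least $\alpha_{j-1}\ge\alpha_\lambda$ otherwise. It follows that $\lambda<\ell$ and $j\le\ell$. Thus $N_\ell\le\ell-2$ when she arrives, and she increments it. There are at most $\ell-1$ such agents, so $\rho_\ell\ge\alpha_\ell$. For $\ell>L$, we have $\rho_\ell\ge\rho_L\ge\alpha_L\ge\alpha_\ell$. This proves part 1.

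An early agent who receives less than $\frac12$ increments $N_*$, which happens at most $\bar N$ times. Fewer than $50h$ arrivals are not early. Since $\bar N+50h=O(\log k)$, part 2 follows. ∎

### 4.4 Tightness of the Guarantees

We extend the pair-covering construction of [KMS25] to larger tuples and several rounds. Valuations are no longer normalized.

**Lemma 4.6.** Let $\mu,t\ge1$ and $b\ge2$ be integers with $k\ge1+(e\mu)^{bt}$. For every positive multiple $n$ of $bt$, there is a binary instance with at most $k$ types on which the adversary forces $\rho_{(b-1)t}\le(b-1)/\mu$.

*Proof.* Divide $\mu n$ items into $\mu bt$ equal groups. A *universal* type likes every item and has MMS $\mu$. For each choice of $bt$ groups, another type likes exactly their $n$ items and has MMS 1. There are $1+\binom{\mu bt}{bt}\le1+(e\mu)^{bt}$ types.

Suppose some algorithm always beats the stated bound. Put $s=(b-1)t-1$. By Lemma 2.3, some algorithm gives each of the first $n-s$ agents a ratio above $(b-1)/\mu$. Send it $t\le n-s$ universal agents. Each takes at least $b$ items. Some type with MMS 1 likes $bt$ of these items, and so has at most $n-bt$ liked items left.

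Send only this type from now on. The next $n-s-t=n-bt+1$ agents each need a liked item, which is impossible. ∎

*Proof of Theorem 3.2.* For part 1, take $t=1$, $b=\ell+1$ and $\mu=\lfloor(k-1)^{1/(\ell+1)}/e\rfloor$. If $\mu\ge1$, then $\mu\ge k^{1/(\ell+1)}/(2\sqrt2e)\ge k^{1/(\ell+1)}/8$, and Lemma 4.6 applies. If $\mu=0$, the claimed bound exceeds 1.

For part 2, let $t$ be the stated number of agents, which we may assume is positive. Take $b=2$ and $\mu=\lfloor1/\alpha\rfloor+1\le2/\alpha$. Lemma 4.6 gives $\rho_t\le1/\mu<\alpha$. ∎

## 5 Guarantees beyond Half of the MMS

### 5.1 Non-existence of Algorithms with $o(\sqrt k)$ Exceptions

*Proof of Theorem 3.3.* Let $w$ be the largest power of two with $2w-1\le k$. Then $w\ge4$ and $w>k/4$. Let $H$ be a $w\times w$ Hadamard matrix whose first row is all ones. Let $n$ be any positive multiple of $w$, and divide $2n$ items into $w$ equal groups indexed by the columns.

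A universal type likes every item and has MMS 2. For each row other than the first and each sign, one type likes the groups having that sign in that row. It likes $n$ items and has MMS 1. There are $2w-1$ types in all.

Suppose some algorithm always leaves at most $s<\sqrt w/4$ agents with ratio at most $\frac12$. All ratios lie in $\{0,\frac12,1\}$, so by Lemma 2.3 some algorithm gives the full MMS to the first $n-s$ agents.

Send it $t=w/4\le n-s$ universal agents, and mark two items from each of their bundles. Let $x\in\mathbb Z_{\ge0}^w$ count the marked items in each group. Its entries sum to $w/2$, so
$$\|Hx\|_2^2=w\|x\|_2^2\ge w^2/2 .$$
The first row contributes $w^2/4$. Some other row $j$ therefore has $|(Hx)_j|\ge\sqrt w/2$. One of the two types of this row likes at least $t+\sqrt w/4$ marked items.

Send only this type from now on. It has at most $n-t-\sqrt w/4$ liked items left, while $n-t-s$ more agents need one each. This is a contradiction. At least $\sqrt w/4>\sqrt k/8$ exceptions are therefore forced. ∎

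### 5.2 A $(1-\varepsilon)$-MMS Algorithm for Additive Valuations

Normalize the valuations, and put $q=\lceil3/\varepsilon\rceil$ and $d=q^2$.

*Patterns.* Fix a type $i$. An item is *large* if $v_i(g)\ge1/q$. Group the large items into classes by rounding their values down to multiples of $1/q^2$. There are at most $d-1$ classes. Define $\varphi_i(g)\in[0,1]^d$ to be the unit vector of the item's class if $g$ is large, and $q\,v_i(g)$ times the last unit vector otherwise. Extend $\varphi_i$ additively to sets.

The *pattern* $a$ of a part $P$ of the MMS partition is $\varphi_i(P)$ with its last coordinate rounded down. It is a nonnegative integer vector.

**Claim 5.1.** If $a$ is a pattern of type $i$ and $\varphi_i(S)\ge a$ coordinatewise, then $S$ contains a bundle $B$ with $\varphi_i(B)\le a$ and $v_i(B)\ge1-3/q$.

*Proof.* Let $P$ be a part with pattern $a$. Take the prescribed number of items from each large class. They are worth at least $1-1/q$ times the large items of $P$. Next add non-large items one at a time, stopping before the last coordinate would exceed $a_d$. That coordinate ends above $a_d-1$, so we lose less than $2/q$ relative to the non-large items of $P$. ∎

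By Carathéodory's theorem, the average of the $n$ patterns of type $i$ is a convex combination of $d+1$ of them. Write it as
$$\sum_{j=0}^d\theta_{ij}a_{ij}\le\varphi_i(M)/n .$$

*Accounts.* We divide each item $g$ into nonnegative fractions $x_{g0},x_{g1},\dots,x_{gk}$ with sum 1. Index 0 is the pool, and index $i$ is the account of type $i$. An item is *split* if none of its fractions equals 1. Type $i$ *owns* $g$ if $x_{gi}=1$, and items given to its agents stay recorded in its account. Type $i$ has an integer *credit* $r_i$, and $r_0=n-\sum_{i\in[k]} r_i$. Initially every type's credit is zero and all items are in the pool.

> **Invariant 2.** At most $2kd$ items are split, and for every type $i$,
> $$\sum_g x_{g0}\,\varphi_i(g)=\frac{r_0}n\varphi_i(M),\qquad\sum_g x_{gi}\,\varphi_i(g)=\frac{r_i}n\varphi_i(M).$$

**Lemma 5.2.** If $r_0\ge1$, any type's credit can be increased by one while preserving Invariant 2 and all existing ownership.

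*Proof.* Move a $1/r_0$ fraction of the pool's holding of every item to that type's account. This preserves the equations, which are $2kd$ linear constraints.

If more than $2kd$ items are split, choose two positive fractions of each split item and introduce a variable that shifts mass between them. There are more variables than constraints, so some nonzero shift preserves every equation. Follow it until a fraction reaches zero. This reduces the number of positive fractions and changes no unsplit item. Repeat until at most $2kd$ items are split. ∎

Put $b=(d+1)(2kd+1)$. Let $t_{ij}$ count the earlier agents of type $i$ served with pattern $a_{ij}$.

**Algorithm 2.** When one of the first $n-kb$ agents arrives with type $i$:

1. Raise $r_i$ to $b+\sum_jt_{ij}$ using Lemma 5.2.
2. Choose $j$ maximizing $\theta_{ij}r_i-t_{ij}$.
3. Apply Claim 5.1 with pattern $a_{ij}$ to the unallocated items owned by $i$. Give her the resulting bundle and increment $t_{ij}$.

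*Proof of Theorem 3.4.* The types' total credit never exceeds $kb$ plus the number of agents already served. This is at most $n$, so step 1 is possible.

We show by induction that step 3 is possible and that $t_{ij}\le\theta_{ij}r_i$ always holds. In step 2, the $d+1$ numbers $\theta_{ij}r_i-t_{ij}$ are nonnegative and sum to $b$. The chosen one is therefore at least $2kd+1$, and remains nonnegative after the increment.

Let $S$ be the set of unallocated items owned by $i$. Split items contribute at most $2kd$ to each coordinate of the account, and each earlier bundle used at most its pattern. Hence
$$\varphi_i(S)\ \ge\ \sum_{j'=0}^d(\theta_{ij'}r_i-t_{ij'})a_{ij'}-2kd\,\mathbf 1\ \ge\ (2kd+1)a_{ij}-2kd\,\mathbf 1 .$$
Every positive coordinate of $a_{ij}$ is at least 1, so $\varphi_i(S)\ge a_{ij}$. Claim 5.1 gives a bundle worth at least $1-\varepsilon$. The number of exceptions is at most $kb=O(k^2/\varepsilon^4)$. ∎

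### 5.3 The Full MMS for Binary Valuations

Here valuations are not normalized. Let $\mu_i\ge1$ be the MMS of type $i$, and fix a set $S_i$ of exactly $\mu_in$ items that it likes.

Apply Lemma 2.4 to the vectors $(\mathbf 1[g\in S_i]-|S_i|/m)_{i\in[k]}$, and place the $j$-th item of the resulting order at *position* $jn/m$. For any multiples $0\le x<y\le n$ of $n/m$,
$$\text{the interval }(x,y]\text{ contains at least }\mu_i(y-x)-2D\text{ items of }S_i.\tag{3}$$

**Algorithm 3.** Give an agent of type $i$ the $\mu_i$ earliest unallocated items of $S_i$, or all of them if fewer remain.

*Proof of Theorem 3.5.* Suppose agent $T$ is the first to receive less than her MMS, and consider only agents $1,\dots,T$. The *reach* of an agent before $T$ is the position of her last item, and the reach of agent $T$ is $n$. An agent of type $i$ takes nothing beyond her reach, and every item of $S_i$ up to her reach has been taken.

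Charge each taken item the reciprocal of its recipient's MMS. The total charge is less than $T$.

Let $\nu_1>\dots>\nu_r$ be the distinct MMS values of these agents, where $r\le k$. Let $y_j$ be the largest reach among agents with MMS at least $\nu_j$, and put $y_0=0$. Then $y_0\le\dots\le y_r=n$.

If $y_j>y_{j-1}$, the reach $y_j$ belongs to an agent with MMS exactly $\nu_j$. By (3), at least $\nu_j(y_j-y_{j-1})-2D$ items in $(y_{j-1},y_j]$ have been taken. They lie beyond $y_{j-1}$, so their recipients have MMS at most $\nu_j$, and each is charged at least $1/\nu_j$. Summing over these disjoint intervals gives
$$T>n-2D\sum_{j=1}^r\frac1{\nu_j}\ge n-2D(1+\ln k),$$
because the $\nu_j$ are distinct positive integers. All exceptions are therefore among the last $2D(1+\ln k)+1$ agents, and Lemma 2.4 completes the proof. ∎

## 6 Discussion

With $k$ known additive types, the $1/\sqrt k$ barrier need affect only one agent, and only $\Theta(\log k)$ agents must fall below half of their MMS. For any fixed target strictly between $\frac12$ and 1, the worst-case number of exceptions is polynomial in $k$.

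The main remaining question is the degree of that polynomial. The factor $k^2$ in Theorem 3.4 arises because each of the $k$ types keeps its own buffer of order $k$. In the binary case the types share one ordering, and it would be interesting to find a similar arrangement for general additive valuations. We also leave open the exact dependence on $\ell$ in Theorems 3.1 and 3.2, and whether a deterministic polynomial-time algorithm can attain the profile of Theorem 3.1.
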